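# Coresets for Signals by Merging Neighbors: A Short Deterministic Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the coreset theorem of Feldman, Sung and Rus. The theorem says that a discrete-time signal of $n$ points in $\mathbb{R}^d$ can be compressed, in linear time, to size $O(k/\varepsilon^2)$ while its squared distance to every $k$-piecewise linear function is preserved up to a factor of $1\pm\varepsilon$.

Earlier constructions first compute a bicriteria approximation, and then sample the signal or partition it again. We repeatedly merge cheap pairs of neighboring intervals. We then replace each interval by its regression line, with three of its points displaced. The analysis consists of one counting argument, Pythagoras' theorem and the triangle inequality. The algorithm is deterministic, makes one pass in $O(dn)$ time, and outputs an ordinary unweighted signal.

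**Keywords:** Line Simplification, Coresets, Streaming, Greedy Merging

## 1. INTRODUCTION

A GPS receiver records many points along a route that consists of few straight pieces. We would like to discard most of this record and still be able to tell how well any proposed route fits it.

Feldman, Sung and Rus [6] formalized this task. Their main theorem (Theorem 8.1 and Corollary 8.2, with the size bound of their Section 5) states that a summary of size $O(k/\varepsilon^2)$ suffices for all routes of $k$ pieces and can be computed in linear time. We prove this with a different construction. Given the definitions in Section 6, the whole proof is in Sections 7 and 8.

## 2. THE OPTIMIZATION PROBLEM

The *$k$-segment mean* of a signal is the function of time, with at most $k$ linear pieces, that has the least sum of squared distances to the signal. A coreset preserves the cost of every such function, whether optimal or not. It therefore also serves constrained versions of the problem, such as continuous fits and the $(k,m)$-segment mean of [6].

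## 3. RELATED WORK

### 3.1 Line Simplification

Bellman's dynamic program [3] finds the $k$-segment mean in $O(kn^2)$ time for fixed $d$. Guha, Koudas and Shim [7] and Tatti [11] give much faster $(1+\varepsilon)$-approximations. These algorithms return one good segmentation rather than a summary that is valid for all of them.

### 3.2 Greedy Merging

Acharya, Diakonikolas, Hegde, Li and Schmidt [1] fit histograms and piecewise polynomials by pairing consecutive intervals and merging all pairs except the most expensive ones; see also [2]. The merging rule of our Algorithm 1 and the counting argument of Lemma 7.2 are adapted from their work. Buragohain, Shrivastava and Suri [5] had earlier maintained a bounded list of intervals over a stream by cheapest merges, for the maximum error.

## 4. CORESETS

The construction in [6] computes a bicriteria approximation, that is, a fit with $O(k\log n)$ pieces whose cost is within a factor of $O(\log n)$ of optimal. It then samples points, gives them positive and negative weights, and appeals to a general theorem on sensitivity and VC-dimension. To remove the dependence on $n$, it solves the problem on this first coreset and builds a second one.

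The closest work, and the simplest earlier proof that we know, is by Rosman, Volkov, Feldman, Fisher and Rus [10]. It is deterministic and has three stages:

1. A bicriteria algorithm estimates the optimal cost.
2. A second algorithm uses the estimate to divide the signal into blocks of small regression error.
3. Each block is stored as an SVD summary together with a line. A query uses the summary if it is linear on the block, and the line otherwise.

The published size is $O(k\log n/\varepsilon^2)$, and a manuscript version states $O(k/\varepsilon^2)$. Jubran et al. [9] follow the same plan for two-dimensional signals.

From [10] we keep the idea of being exact on the blocks where the query is linear and approximate on the few others. We simplify the rest in two ways.

**No estimate of the optimum.** Merging produces blocks of small error directly, by comparing intervals with one another. The bicriteria stage disappears, together with its $\log n$ factor.

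**One representation.** Displacing three points of a regression line makes it an exact summary for all linear queries. This removes the SVD and the query-dependent evaluation, and the error bound becomes a triangle inequality between signals. The step is similar in spirit to the replacement of a batch of points by two points of the same mean and variance, used for $k$-means by Har-Peled and Kushal [8].

## 5. OUR RESULTS

**A $(k,\varepsilon)$-coreset.** For every signal, every $k\ge1$ and every $\varepsilon\in(0,1)$, we compute a coreset of size $O(k/\varepsilon^2)$ in $O(dn)$ time (Theorem 8.1). The hidden constants are absolute, all weights equal $1$, and there is no probability of failure.

**Streaming and parallel computation.** The same algorithm uses one pass and $O(dk/\varepsilon^2)$ space. It can be divided among processors with no loss of accuracy (Corollary 8.2).

**A $(1+\varepsilon)$-approximation to the $k$-segment mean.** As an application we recover the $O(n+k^3)$ running time of [6, Theorem 8.3] for fixed $d$ and $\varepsilon$ (Theorem 9.2).

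**Note on the original statement.** Theorem 8.1 of [6] is worded as a guarantee for one particular sampling algorithm. We prove the guarantee for our algorithm instead. A change of algorithm is necessary, since Section 10 gives a signal on which the original one fails.

## 6. PROBLEM STATEMENT

A *discrete signal* is a sequence $P=(p_1,\dots,p_n)$ of points in $\mathbb{R}^d$, where $p_t$ is observed at time $t$. An *interval* is a nonempty set of consecutive times. Arithmetic operations, comparisons and square roots take unit time.

**DEFINITION 6.1 ($k$-SEGMENT).** *A function $f:\mathbb{R}\to\mathbb{R}^d$ is a $k$-segment if $\mathbb{R}$ can be divided into at most $k$ consecutive pieces on each of which $f$ is affine. Continuity is not required. For an interval $I$, put*
$$\mathrm{cost}_I(P,f)=\sum_{t\in I}\|p_t-f(t)\|^2,$$
*and omit the subscript when $I=\{1,\dots,n\}$. A $k$-segment mean of $P$ is a $k$-segment that minimizes $\mathrm{cost}(P,f)$.*

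A *break* of $f$ is a pair of times $t,t+1$ that lie in different pieces. We say that $f$ *cuts* an interval that contains a break. There are at most $k-1$ breaks, so $f$ cuts fewer than $k$ members of any family of disjoint intervals.

**DEFINITION 6.2 ($(k,\varepsilon)$-CORESET).** *A signal $C=(c_1,\dots,c_n)$ is a $(k,\varepsilon)$-coreset for $P$ if every $k$-segment $f$ satisfies*
$$(1-\varepsilon)\,\mathrm{cost}(P,f)\le\mathrm{cost}(C,f)\le(1+\varepsilon)\,\mathrm{cost}(P,f).$$

This is Definition 6.3 of [6] with the extra requirement that all weights equal $1$.

We store $C$ as a list of *runs*. A run is an interval on which $t\mapsto c_t$ is affine, and it is recorded by its two endpoints. The *size* of $C$ is the number of runs. Size is measured in the same way in [6], whose coreset also contains $n$ points lying on few segments.

## 7. PARTITION

For an interval $I$, let $\mathrm{opt}(I)$ be the minimum of $\mathrm{cost}_I(P,\ell)$ over affine functions $\ell$. We first recall least squares regression. Orthogonality on $I$ refers to the inner product $\sum_{t\in I}x_t\cdot y_t$.

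**LEMMA 7.1.** *For every interval $I$ there is an affine function $g_I$ such that, for every affine $\ell$,*
$$\mathrm{cost}_I(P,\ell)=\mathrm{opt}(I)+\sum_{t\in I}\|g_I(t)-\ell(t)\|^2.\tag{1}$$
*Both $g_I$ and $\mathrm{opt}(I)$ can be computed in $O(d)$ time from the endpoints of $I$ and the three sums $\sum p_t$, $\sum tp_t$ and $\sum\|p_t\|^2$ over $I$.*

**PROOF.** Let $s=|I|$, let $\tau$ be the midpoint of $I$, and let $V=\sum_{t\in I}(t-\tau)^2=s(s^2-1)/12$. Put
$$g_I(t)=a+(t-\tau)b,\qquad a=\frac1s\sum_{t\in I}p_t,\qquad b=\frac1V\sum_{t\in I}(t-\tau)p_t,$$
with $b=0$ if $s=1$. The residual $r_t=p_t-g_I(t)$ satisfies $\sum r_t=\sum(t-\tau)r_t=0$, so it is orthogonal to every affine function. Pythagoras' theorem gives $\mathrm{opt}(I)=\sum\|r_t\|^2$ and (1). Taking $\ell=0$ gives $\mathrm{opt}(I)=\sum\|p_t\|^2-s\|a\|^2-V\|b\|^2$. □

Algorithm 1 keeps a short list of intervals, called *blocks*. Whenever the list is full, it pairs up neighbors and merges the cheaper half of the pairs.

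> **Algorithm 1:** PARTITION$(P,q)$
>
> **Input:** A signal $P$ of $n$ points and an integer $q\ge1$.
> **Output:** A partition of $\{1,\dots,n\}$ into fewer than $4q$ blocks.
>
> 1. $B\leftarrow$ the empty list.
> 2. **for** $t\leftarrow1$ **to** $n$ **do**
>    - Append the block $\{t\}$ to $B$.
>    - **if** $B$ has $4q$ blocks $I_1,\dots,I_{4q}$ **then**
>      - Among the $2q$ unions $I_{2j-1}\cup I_{2j}$, select the $q$ with the smallest $\mathrm{opt}$, breaking ties arbitrarily.
>      - Put each selected union in place of its two parts.
> 3. **return** $B$.

**LEMMA 7.2.** *Algorithm 1 makes one pass over $P$, in $O(dn)$ time and $O(dq)$ space. If $q>k$, then every output block $I$ and every $k$-segment $f$ satisfy*
$$\mathrm{opt}(I)\le\frac{\mathrm{cost}(P,f)}{q-k}.\tag{2}$$

**PROOF.** *Running time:* Store with each block its endpoints and the three sums of Lemma 7.1, which add under unions. The $q$ smallest of $2q$ numbers can be found deterministically in $O(q)$ time [4], so a round of merging takes $O(dq)$ time. Each round shortens the list by $q$, so there are at most $n/q$ rounds.

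*Correctness:* If $I$ is a single time, then $\mathrm{opt}(I)=0$. Otherwise $I$ was selected in some round. The $q$ unions $J$ that were not selected in that round are disjoint and have $\mathrm{opt}(J)\ge\mathrm{opt}(I)$. At least $q-k$ of them are not cut by $f$, and on each of these $\mathrm{cost}_J(P,f)\ge\mathrm{opt}(J)$. Hence $\mathrm{cost}(P,f)\ge(q-k)\,\mathrm{opt}(I)$. □

## 8. CORESET

Identity (1) uses only two properties of the residual: it is orthogonal to the affine functions, and its squared length is $\mathrm{opt}(I)$. Algorithm 2 replaces it by a residual of the form $(z,-2z,z,0,\dots,0)$ that has the same two properties.

> **Algorithm 2:** CORESET$(P,k,\varepsilon)$
>
> **Input:** A signal $P$, an integer $k\ge1$, and $\varepsilon\in(0,1)$.
> **Output:** A $(k,\varepsilon)$-coreset $C$ for $P$.
>
> 1. $q\leftarrow k+\lceil 36k/\varepsilon^2\rceil$.
> 2. **for** each block $I$ of PARTITION$(P,q)$ **do**
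>    - Define $c_t=g_I(t)$ for $t\in I$.
>    - **if** $|I|\ge3$ **then** add $z,-2z,z$ to the first three of these points, where $z=\big(\sqrt{\mathrm{opt}(I)/6},0,\dots,0\big)\in\mathbb{R}^d$.
> 3. **return** $C$, as a list of runs.

**THEOREM 8.1.** *Let $P$ be a discrete signal of $n$ points in $\mathbb{R}^d$, let $k\ge1$ be an integer, and let $\varepsilon\in(0,1)$. Algorithm 2 returns a $(k,\varepsilon)$-coreset for $P$ of size $O(k/\varepsilon^2)$. It makes one pass over $P$, in $O(dn)$ time and $O(dk/\varepsilon^2)$ space.*

**PROOF.** *Size and running time:* There are at most $\min\{n,4q\}$ blocks. Each yields at most four runs, which are computed in $O(d)$ time from its stored sums. The bounds now follow from Lemma 7.2.

*Correctness:* Fix a block $I$. The new residual $c_t-g_I(t)$ has squared length $\mathrm{opt}(I)$ on $I$; when $|I|\le2$, both quantities are zero. It is orthogonal to every affine $\ell$, because $\ell(t)-2\ell(t+1)+\ell(t+2)=0$. By Pythagoras' theorem, $\mathrm{cost}_I(C,\ell)$ also equals the right side of (1), so
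$$\mathrm{cost}_I(C,\ell)=\mathrm{cost}_I(P,\ell)\quad\text{for every affine }\ell.\tag{3}$$
On $I$, both $C$ and $P$ are at distance $\sqrt{\mathrm{opt}(I)}$ from $g_I$, so
$$\sum_{t\in I}\|c_t-p_t\|^2\le4\,\mathrm{opt}(I).\tag{4}$$

Now fix a $k$-segment $f$, and regard signals and $(f(1),\dots,f(n))$ as vectors in $\mathbb{R}^{dn}$. Let $H$ be the signal that equals $C$ on the blocks cut by $f$, and equals $P$ on all other blocks. By (3),
$$\mathrm{cost}(C,f)=\|H-f\|^2.$$
Fewer than $k$ blocks are cut, so (4) and (2) give
$$\|H-P\|^2\le\frac{4k}{q-k}\,\mathrm{cost}(P,f)\le\Big(\frac{\varepsilon}{3}\Big)^2\|P-f\|^2.$$
By the triangle inequality,
$$\Big(1-\frac\varepsilon3\Big)\|P-f\|\le\|H-f\|\le\Big(1+\frac\varepsilon3\Big)\|P-f\|.$$
Squaring completes the proof, since $(1-\varepsilon/3)^2\ge1-\varepsilon$ and $(1+\varepsilon/3)^2\le1+\varepsilon$. □

**COROLLARY 8.2.** *With $M$ processors, such a coreset can be computed in $O\big(dn/M+(dk/\varepsilon^2)\log(2M)\big)$ time.*

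**PROOF.** Divide time into $M$ nearly equal consecutive parts and run Algorithm 1 on each. Combine neighboring lists along a balanced binary tree. To combine two lists, resume the loop of Algorithm 1 on the left list, appending the blocks of the right list in place of single times. This takes $O(dq)$ time and leaves fewer than $4q$ blocks.

Every block with more than one time was still selected in preference to $q$ disjoint intervals. Hence (2) holds, and the proof of Theorem 8.1 applies unchanged. □

## 9. $k$-SEGMENT MEAN

We now apply the coreset. Its runs represent $n$ points, so before running a dynamic program we must limit the possible positions of the breaks.

Divide each run $I$ of $C$ into consecutive *cells* of $\lceil\varepsilon|I|/56\rceil$ times, where the last cell may be shorter. Each run has at most $\lceil56/\varepsilon\rceil$ cells.

**LEMMA 9.1.** *For every $k$-segment $f$ there is a $k$-segment $f'$ that cuts no cell and satisfies $\mathrm{cost}(C,f')\le(1+\varepsilon)\,\mathrm{cost}(C,f)$.*

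**PROOF.** We modify $f$ on one run $I$ at a time, without increasing the number of breaks. If $I$ contains no break, do nothing. If it contains two or more, make $f$ equal to $C$ on $I$. The cost on $I$ becomes zero, at least two breaks disappear, and at most two appear, at the ends of $I$.

Suppose that $I$ contains exactly one break. Let $J$ be the longer of the two parts of $I$, let $s=|J|\ge|I|/2$, and let $\ell$ be the affine function used on $J$. If the break lies inside a cell, extend $\ell$ over the rest of that cell. This moves the break to a cell boundary and changes $f$ at fewer than $\varepsilon|I|/56\le\varepsilon s/28$ times. We may assume $s\ge2$, since otherwise nothing changes.

On $I$, write $\ell(t)-c_t=a+(t-\tau)b$, where $\tau$ is the midpoint of $J$. With $v=(s^2-1)/12$ we have $\mathrm{cost}_J(C,f)=s(\|a\|^2+v\|b\|^2)$. Every $t\in I$ satisfies $(t-\tau)^2\le(3s-1)^2/4\le27v$. By the Cauchy–Schwarz inequality,
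$$\|\ell(t)-c_t\|^2\le\big(\|a\|+\sqrt{27v}\,\|b\|\big)^2\le28\big(\|a\|^2+v\|b\|^2\big)=\frac{28}{s}\,\mathrm{cost}_J(C,f).$$
The cost on $I$ therefore grows by at most $\varepsilon\,\mathrm{cost}_J(C,f)$. Summing over the runs proves the lemma. □

**THEOREM 9.2.** *For every $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximation to the $k$-segment mean of $P$ can be computed deterministically in $O(dn+dk^3/\varepsilon^6)$ time.*

**PROOF.** Compute $C$ and its $L=O(k/\varepsilon^3)$ cells. Since $C$ is affine on each cell, its three sums over a cell have closed forms. Prefix sums and Lemma 7.1, applied to $C$, then give the least cost $E(i,j)$ of an affine function on cells $i+1,\dots,j$ in $O(d)$ time. Bellman's recurrence
$$D_1(j)=E(0,j),\qquad D_h(0)=0,\qquad D_{h+1}(j)=\min_{0\le i<j}\big(D_h(i)+E(i,j)\big)$$
finds, in $O(dkL^2)$ time, the best $k$-segment $\hat f$ for $C$ among those that cut no cell.

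If $f^*$ is a $k$-segment mean of $P$, then Theorem 8.1 and Lemma 9.1 give
$$(1-\varepsilon)\,\mathrm{cost}(P,\hat f)\le\mathrm{cost}(C,\hat f)\le(1+\varepsilon)\,\mathrm{cost}(C,f^*)\le(1+\varepsilon)^2\,\mathrm{cost}(P,f^*).$$
Using $\varepsilon/5$ in place of $\varepsilon$ throughout makes the ratio at most $1+\varepsilon$. □

## 10. THE ORIGINAL SAMPLING ALGORITHM

This section justifies the note in Section 5. Nothing above depends on it.

Fix $k$, $\varepsilon$ and the permitted failure probability, and let $d=1$. Algorithm 2 of [6] starts from a $\beta k$-segment $g$ whose cost $R$ is at most $\alpha$ times that of the $k$-segment mean, where $\alpha,\beta=O(\log n)$. Put $r_t=p_t-g(t)$. The algorithm draws $N=\Theta(\alpha^2)$ times independently, choosing $t$ with probability $r_t^2/R$.

Its output contains every point $g(t)$ with weight $1$. For each draw $s$, it also contains $p_s$ with weight $R/(Nr_s^2)$ and a copy of $g(s)$ with the opposite weight. Let $W(f)$ be the weighted sum of squared distances from this output to $f$.

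**THEOREM 10.1.** *Fix $k\ge4$ and $\varepsilon\in(0,1)$, and let $p_t=(-1)^t$. For sufficiently large $n$ and any such $g$, the probability that $|W(f)-\mathrm{cost}(P,f)|\le\varepsilon\,\mathrm{cost}(P,f)$ holds for all $k$-segments $f$ is at most $e^{-N/(2\alpha)}$. For $\alpha=\Theta(\log n)$, this tends to zero.*

**PROOF.** The zero function has cost $n$, so $R\le\alpha n$. Call a time $t$ *ordinary* if $|r_t|\le n^{1/4}$. At most $\alpha\sqrt n$ times are not ordinary.

Take $\lfloor n/3\rfloor$ disjoint triples of consecutive times. All but $o(n)$ of them consist of ordinary times and are not cut by $g$. On each such triple $|r_{t-1}-2r_t+r_{t+1}|=4$, so its squared residuals sum to at least $16/6$ by Cauchy–Schwarz. Thus the ordinary times contribute at least $n/2$ to $R$, and each draw is ordinary with probability at least $1/(2\alpha)$. It suffices to show that the guarantee fails whenever an ordinary time is drawn.

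Suppose that an ordinary time $s$ is drawn $\mu\ge1$ times. Let $f_a$ be a continuous $4$-segment that equals $a$ at time $s$ and $0$ at all other integers. Expanding the terms at time $s$ gives
$$W(f_a)=W(f_0)+a^2-2ab,\qquad b=g(s)+\frac{\mu R}{Nr_s}.$$
Since $N=O(\log^2n)$, for large $n$ we have
$$|b|\ge\frac{n^{3/4}}{2N}-n^{1/4}-1>\sqrt{2n}.$$
If the guarantee holds for $f_0$, then $W(f_0)\le2n$. In that case $W(f_b)=W(f_0)-b^2<0$, and the guarantee fails for $f_b$. □

## 11. CONCLUSION

The coreset theorem follows from two facts. A block that was cheaper to merge than many other intervals has small error compared with the cost of any $k$-segment, and a $k$-segment cuts fewer than $k$ blocks. Together they give an unweighted coreset of size $O(k/\varepsilon^2)$ in one deterministic pass, with no preliminary approximation of the optimum.
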